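# Weighted Sum-Rate Maximization for Generic MISO Networks Using Step Sizes Alone: Polylogarithmic Dependence on the SNR

Claude

*Autonomous unpublished manuscript*

***Abstract*—The matrix-inversion-free minorization-maximization (MM) algorithm for weighted sum-rate (WSR) maximization is a projected gradient method, and its known iteration bound grows at least linearly with the signal-to-noise ratio (SNR) $\rho$. Unfolded versions learn its step sizes, but it has been unclear how much this freedom can gain. We show that the gain can be exponential. Consider a multi-cell network with single-antenna users, equal array sizes, per-base-station power budgets, and channels in general position. From any start at which some base station uses full power, an explicit monotone step-size rule reaches an $\varepsilon$-stationary point in $O(\varepsilon^{-2}\log^3(2\rho/\varepsilon))$ iterations. The hidden constant is polynomial in the number of users, the inverse weights, and a channel condition number. When there are no more users than antennas per base station and the SNR is high, the rule takes any such zero-forcing start to within $O(\varepsilon+1/\rho)$ of the global optimum. From the same start, WMMSE and MM with any valid upper-bound constant gain only $O(t/\rho)$ in $t$ iterations. Finally, on networks with $O(\log\rho)$ users, we show that every step-size sequence can need $\Omega(\log\rho)$ layers.**

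***Index Terms*—Weighted sum-rate (WSR) maximization, minorization-maximization (MM), iteration complexity, long step sizes, algorithm unrolling.**

## I. INTRODUCTION

WSR maximization is a basic design problem for multi-antenna networks. Since it is NP-hard in general [1], practical methods aim at stationary points. The best known is the weighted minimum mean-square error (WMMSE) algorithm [2], [3], which inverts a matrix in every iteration. The MM algorithm of [4] replaces that matrix with an upper bound on its largest eigenvalue, and so becomes a projected gradient method.

Yang, Zhang, and Zhao [5] gave a global sublinear rate for this method. Their smoothness constant is proportional to the SNR $\rho$, which yields $O(\varepsilon^{-2}\rho\log(1+\rho))$ iterations for an $\varepsilon$-stationary point. They also proposed MM-Net, which keeps the update and learns its step size, and they observed faster convergence in simulations. This raises a question: can the step size change how the iteration count scales, or only its constant?

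To see what is at stake, take two equally weighted users with orthogonal channels of equal strength, and start from interference-free beams with the power split $(0.9,0.1)$. At high SNR, an even split raises the WSR by about $\log(5/3)$. Yet WMMSE needs $\Omega(\rho)$ iterations to collect half of this gain, and so does MM with the exact largest eigenvalue. A tighter upper bound therefore cannot remove the slowdown.

In this paper, we prove that steps which occasionally violate the upper bound do remove it. For single-antenna users, equal array sizes, per-base-station power budgets, and channels in general position, Theorem 6 gives a rule that needs

$$O\big(\varepsilon^{-2}\log(1+\rho)\log^2(2\rho/\varepsilon)\big)$$

iterations from any start at which some base station (BS) uses full power. The network may have several cells and more users than antennas. No concavity or nondegeneracy of stationary points is assumed. When zero forcing to all users is possible, Theorem 7 gives an exponential separation from WMMSE and MM in the achieved rate, from suboptimal zero-forcing starts. Theorem 8 exhibits networks with $O(\log\rho)$ users on which all step sizes need logarithmic depth.

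The main tool is an exact identity between the gradient and the coefficients of the MM curvature matrix. It shows that downward curvature is either of order $\rho$ or controlled by the squared gradient norm, with no scales in between. Short steps remove the stiff part of the gradient, after which a long step is safe. A third kind of step handles the upward curvature created by nearly silent users.

Several works have studied the speed of these algorithms. Local rates and extrapolation are treated in [6]. Global $O(\varepsilon^{-2})$ bounds for WMMSE and related methods are proved in [7], with constants that grow with the SNR. Khan [8] traces the slowdown of WMMSE to a local contraction factor of about $1-2/\mathrm{SINR}$, and Theorem 7(a) is a nonlocal counterpart of that observation. The remedies in [8], [9] change the surrogate and use eigenvalue computations for beamforming. Learned step sizes are evaluated empirically in [5], [10] and explained for quadratic objectives in [11]. To our knowledge, no earlier global bound for the MM update is polylogarithmic in the SNR.

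Mixing short and long steps is an old idea that goes back to the ravine method of Gelfand and Tsetlin. It gives logarithmic dependence on the condition number for sums of non-interacting strongly convex functions [12], and nearly linear local convergence under quartic growth [13]. For general nonconvex functions, step sizes can improve the dependence on $\varepsilon$ [14]. Here the separation of scales is derived from the WSR itself and holds globally, although the stiff directions change along the trajectory. Bounding curvature by the gradient norm is in the spirit of [15], and our third step resembles that of [16].

## II. WSR MAXIMIZATION USING THE MM UPDATE

Consider $K$ BSs with $N$ antennas each and $n$ single-antenna users. User $j$ is served by BS $k(j)$, and every BS serves at least one user. Let $W=[w_1,\dots,w_n]$ collect the beamformers, and let $W_k$ denote the columns of cell $k$. The channel from BS $k$ to all users is $H_k\in\mathbb C^{n\times N}$. We write $\langle A,B\rangle=\Re\operatorname{tr}(A^{\mathsf H}B)$ and use $\circ$ for the entrywise product. The norm $\|\cdot\|$ is the Frobenius norm for matrices and the operator norm for calligraphic operators.

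By rescaling the channels, we may assume unit power budgets, $\|H_k\|_2\le1$, and a common noise power $\sigma^2=1/\rho\le1$. Multiplying all budgets by a common factor changes only $\rho$. The weights satisfy $\alpha_i\ge\alpha_{\min}>0$ and $\sum_i\alpha_i=1$.

Let $X=\mathcal HW$ be the matrix with columns $H_{k(j)}w_j$, so that $\|\mathcal H\|\le1$. Denote its $i$-th row by $x_i$, and that row without its diagonal entry by $\tilde x_i$. The same notation is used for other $n\times n$ matrices. With $T_i=\sigma^2+\|x_i\|^2$ and $F_i=\sigma^2+\|\tilde x_i\|^2$, the problem is

$$\max_{W\in\mathcal C}\ f(W)=\sum_{i=1}^nR_i(x_i),\qquad R_i=\alpha_i\log\frac{T_i}{F_i},\tag{1}$$

where $\mathcal C=\{W:\|W_k\|\le1\text{ for all }k\}$. Its optimal value is $f^\star$, and $0\le f\le\log(1+\rho)$ on $\mathcal C$.

**Assumption (general position).** *For every $k$, any $\min(n,N)$ rows of $H_k$ form a matrix whose smallest singular value is at least $\kappa^{-1/2}$.*

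Almost every channel satisfies this with some finite $\kappa$, which does not depend on $\rho$. Unless stated otherwise, $C$, $1/c$, and the constants in $O(\cdot)$ depend only on $n$, $\kappa$, and $1/\alpha_{\min}$, and do so polynomially. They may change from line to line.

Define

$$a_i=\frac{\alpha_i}{F_i}-\frac{\alpha_i}{T_i}=\frac{\alpha_i|x_{ii}|^2}{F_iT_i},\qquad \Lambda_{ii}=\frac{\alpha_i}{T_i},\qquad \Lambda_{ij}=-a_i\quad(j\ne i),$$

and

$$Y=\Lambda\circ X,\qquad \mathcal BD=\mathcal H^*(\Lambda\circ\mathcal HD),\qquad G=\mathcal H^*Y=\mathcal BW.$$

Then $df=2\langle G,dW\rangle$. The operator $\mathcal B$ is self-adjoint, acts on each column separately, and satisfies $\|\mathcal B\|\le\rho$. By [4, Proposition 7], for every row vector $\Delta_i$,

$$R_i(x_i+\Delta_i)\ge R_i(x_i)+2\langle y_i,\Delta_i\rangle-a_i\|\Delta_i\|^2.\tag{2}$$

WMMSE maximizes the sum of these bounds over $\mathcal C$. The curvature matrix of that sum in cell $k$ is $A_k=H_k^{\mathsf H}\operatorname{diag}(a_i)H_k$. MM replaces $A_k$ with $\eta_kI$, where $\eta_k\ge\lambda_{\max}(A_k)$, which gives a projected gradient step of size $1/\eta_k$. We study the same update with a free step size common to all cells:

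$$W^+=\Pi_{\mathcal C}(W+\lambda G).\tag{3}$$

One application of (3) is one layer of the unfolded network. Stationarity is measured by the usual residual $r(W)=\|\Pi_{\mathcal C}(W+G)-W\|$, and $W$ is *$\varepsilon$-stationary* if $r(W)\le\varepsilon$. Throughout, $0<\varepsilon\le1$.

We call $W\in\mathcal C$ *admissible* if $\|W\|\ge1$. This holds whenever some BS uses full power.

## III. LANDSCAPE ANALYSIS

We first discount the radial part of the gradient. For $W\in\mathcal C$, set

$$\mu_k=\langle W_k,G_k\rangle,\qquad V_k=G_k-\mu_kW_k,\qquad U=\mathcal BV,$$

$$\gamma=1+\|V\|,\qquad v=\varepsilon+\|V\|,\qquad u=\|U\|.$$

The number $\mu_k$ is a partial sum of the terms $\Lambda_{ij}|x_{ij}|^2$. The positive terms sum to at most $1$, and the negative terms to at least $-1$. Hence $|\mu_k|\le1$ and $\sum_k|\mu_k|\le2$. The map $\mathcal P_kZ=Z-\langle W_k,Z\rangle W_k$ has norm at most one and sends $G_k$ to $V_k$. Therefore

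$$\|V\|\le\|G\|\le2\gamma,\qquad \varepsilon\gamma\le v\le\gamma,\qquad u\le\rho v.\tag{4}$$

**Lemma 1.** *For every $W$,*

$$\|y_i\|^2=a_i(\alpha_i-\sigma^2a_i),\qquad \langle W,G\rangle=\sigma^2\sum_ia_i.\tag{5}$$

*The update (3) preserves admissibility for all $\lambda\ge0$. At an admissible point, for every $D$,*

$$\|\Lambda\circ\mathcal HD\|\le C(\|\mathcal BD\|+\|D\|),\qquad\text{and}\qquad\|Y\|\le C\gamma.\tag{6}$$

*Proof.* We have $|y_{ii}|^2=\alpha_ia_iF_i/T_i$ and $\|\tilde y_i\|^2=a_i^2(F_i-\sigma^2)$. Since $a_iF_i=\alpha_i(1-F_i/T_i)$, these add up to the first identity. The second follows from $\langle x_i,y_i\rangle=a_iF_i-a_i(F_i-\sigma^2)$.

In particular $\langle W,G\rangle\ge0$, as in [5, Lemma 3], so $\|W+\lambda G\|\ge\|W\|$. The projection either changes nothing or leaves some cell with norm one. Thus admissibility is preserved.

Let $J=\{i:F_i<1/(\kappa n)\}$. We claim that $|J|\le N$. Otherwise, take $J'\subseteq J$ with $|J'|=N+1\le n$. For each $j$, the set $J'\setminus\{j\}$ has at least $N$ elements, so $\|w_j\|^2\le\kappa\sum_{i\in J'\setminus\{j\}}|x_{ij}|^2$. Summing over $j$ gives $1\le\kappa\sum_{i\in J'}F_i<1$, a contradiction.

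Split $\Lambda\circ\mathcal HD=Z+Z'$, where $Z$ holds the rows in $J$. Outside $J$ we have $|\Lambda_{ij}|\le\kappa n$, so $\|Z'\|\le\kappa n\|D\|$. Since $|J|\le\min(n,N)$, general position gives

$$\|Z\|\le\sqrt\kappa\,\|\mathcal H^*Z\|\le\sqrt\kappa\,(\|\mathcal BD\|+\|Z'\|).$$

This proves the first bound in (6). Taking $D=W$ proves the second. ∎

By (5), $\|V\|\le\|G\|\le\|Y\|\le\sqrt\rho$. More importantly, (5) splits the users into two classes. Call user $i$ *stiff* if $\sigma^2a_i>\alpha_i/2$, and *soft* otherwise. At an admissible point, every soft user satisfies

$$a_i\le2\|y_i\|^2/\alpha_i\le C\gamma^2.\tag{7}$$

This leads to a sharper lower bound on $f$ and to a gap in the spectrum of $\mathcal B$.

**Lemma 2.** *At an admissible point, for $\|D\|\le c/\gamma$,*

$$f(W+D)\ge f(W)+2\langle G,D\rangle-C\big(\gamma^2\|D\|^2+\sigma^2\|\mathcal BD\|^2\big).\tag{8}$$

*Moreover, there is a constant $\beta\in(0,1]$ such that each eigenvalue of $\mathcal B$ is at most $-\beta\rho$ or at least $-\gamma^2/\beta$.*

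*Proof.* Let $\Delta=\mathcal HD$. A stiff user has $\alpha_i\rho\le4\sigma^2a_i^2/\alpha_i$, so (6) yields

$$\sum_{i\text{ stiff}}\alpha_i\rho\|\tilde\Delta_i\|^2\le C\sigma^2\|\Lambda\circ\Delta\|^2\le C(\sigma^2\|\mathcal BD\|^2+\|D\|^2).\tag{9}$$

For soft users we use (2) and (7). For a stiff user, $\sigma^2a_i\le\alpha_i|x_{ii}|^2/T_i$ gives $|x_{ii}|^2>T_i/2$. Hence $1/T_i\le2|y_{ii}|^2/\alpha_i^2\le C\gamma^2$, and $\|\Delta_i\|\le\sqrt{T_i}/4$ if $c$ is small.

The relative change $p=(2\langle x_i,\Delta_i\rangle+\|\Delta_i\|^2)/T_i$ of $T_i$ then satisfies $p\ge-1/2$ and $p^2\le6\|\Delta_i\|^2/T_i$. Apply $\log(1+p)\ge p-p^2$ to $\log T_i$, and the tangent bound to $-\log F_i$. This gives

$$R_i(x_i+\Delta_i)\ge R_i(x_i)+2\langle y_i,\Delta_i\rangle-C\gamma^2\|\Delta_i\|^2-\alpha_i\rho\|\tilde\Delta_i\|^2.$$

Summing over users and using (9) proves (8).

Next, (7), (9), and $a_i\le\alpha_i\rho$ give, for every $D$ and some constant $C_0\ge1$,

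$$-\langle D,\mathcal BD\rangle\le\sum_ia_i\|\tilde\Delta_i\|^2\le C_0(\gamma^2\|D\|^2+\sigma^2\|\mathcal BD\|^2).$$

An eigenvalue $-s<0$ therefore obeys $s\le C_0(\gamma^2+\sigma^2s^2)$. So $s\le2C_0\gamma^2$ or $s\ge\rho/(2C_0)$, and we take $\beta=1/(2C_0)$. ∎

We now determine which step sizes are safe.

**Lemma 3.** *(a) If $W\in\mathcal C$ and $r(W)\le1/6$, then $\|V\|\le8r(W)$.*

*(b) There is a constant $\zeta\in(0,1/8]$ with the following property. Let $W$ be admissible with $r(W)>\varepsilon$, and let $\lambda>0$ satisfy*

$$\lambda\,(\gamma^2+\sigma^2u^2/v^2)\le2\zeta.\tag{10}$$

*Then $D=W^+-W$ satisfies*

$$f(W^+)-f(W)\ge\|D\|^2/\lambda\ge\lambda v^2/16,\tag{11}$$

*and there are real numbers $|\xi_k|\le8\|D\|$ and $1\le\nu_k\le1+2\lambda\gamma$ such that*

$$D_k=\xi_kW_k+\frac{\lambda}{\nu_k}V_k,\qquad(\mathcal BD)_k=\xi_kG_k+\frac{\lambda}{\nu_k}U_k.\tag{12}$$

*Proof.* For any $\lambda>0$, we have $W_k^+=(W_k+\lambda G_k)/\nu_k$, where

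$$\nu_k=\max(1,\|W_k+\lambda G_k\|)\le1+\lambda\|G_k\|.$$

This gives (12) with $\xi_k=(1+\lambda\mu_k)/\nu_k-1$. Applying $\mathcal P_k$ to $\lambda G_k=\nu_kD_k+(\nu_k-1)W_k$ gives

$$\lambda V_k=\nu_k\mathcal P_kD_k+(\nu_k-1)(1-\|W_k\|^2)W_k.$$

If $\nu_k>1$, then $\|W_k^+\|=1$, so $1-\|W_k\|^2\le2\|D_k\|$. In all cases,

$$\lambda\|V_k\|\le(3\nu_k-2)\|D_k\|.\tag{13}$$

For $\lambda=1$, this implies $\|V_k\|\le(4+3\|V_k\|)\|D_k\|$, which proves (a).

In (b), we have $\lambda\le1$ and $\lambda\|G\|\le1/2$, so (13) gives $\lambda\|V\|\le3\|D\|$. If $\nu_k=1$, then $|\xi_k|=\lambda|\mu_k|\le\|D_k\|$. Otherwise $\|W_k\|\ge1/2$, and (12) gives $|\xi_k|\le8\|D\|$.

Two standard properties of projections onto convex sets [17] are that $\langle G,D\rangle\ge\|D\|^2/\lambda$ and that $\|D\|/\lambda$ is nonincreasing in $\lambda$. The second gives $\|D\|\ge\lambda r(W)>\lambda\varepsilon$, and hence $\lambda v\le4\|D\|$. By (12), it follows that $\|\mathcal BD\|\le(16\gamma+4u/v)\|D\|$.

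Also $\|D\|\le2\lambda\gamma\le4\zeta/\gamma$, so (8) applies for small $\zeta$. It yields

$$f(W^+)-f(W)\ge\big[2/\lambda-C(\gamma^2+\sigma^2u^2/v^2)\big]\|D\|^2.$$

Choosing $\zeta\le1/(2C)$ proves (11). ∎

## IV. CONVERGENCE RATE ANALYSIS

The rule below uses three constants: $\zeta$ from Lemma 3, $b=\zeta\beta/2$, and a threshold $\Theta\ge1$. We choose $\Theta$ last, as a sufficiently large polynomial in $n$, $\kappa$, and $1/\alpha_{\min}$. Until it is fixed, the constants $C$ and $O(\cdot)$ do not depend on it.

---

**Algorithm 1** MM Update with Three Step Sizes

**Input:** Channels, weights, $\sigma^2$, $\varepsilon$, and an admissible $W^0$.

Set $W\leftarrow W^0$. While $r(W)>\varepsilon$:

1. If $\sigma u\le\Theta\gamma v$, set $\lambda=\zeta/(\Theta\gamma)^2$ (*long step*).
2. Otherwise, if $\|U+\zeta\sigma^2\mathcal BU\|\le(1-b)u$, set $\lambda=\zeta\sigma^2$ (*short step*).
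3. Otherwise, set $\lambda=\zeta v/u$ (*probing step*).
4. Update $W\leftarrow\Pi_{\mathcal C}(W+\lambda G)$.

**Output:** $W$.

---

An iteration applies $\mathcal B$ three times and costs $O(n^2N)$ operations. It needs no matrix inversion, eigenvalue computation, or line search.

For a long step, the bracket in (10) is at most $(1+\Theta^2)\gamma^2$, so (10) holds. For a short or probing step, $\sigma u>\Theta\gamma v$ and $u\le\rho v$. With $\omega=\lambda\gamma/\sigma$, these give

$$\sigma\gamma<\frac1\Theta,\qquad \zeta\sigma^2\le\lambda\le\frac{\zeta v}{u},\qquad \omega v\le\frac{\lambda u}{\Theta},\qquad\omega\le\frac1\Theta.\tag{14}$$

Thus $\lambda\gamma^2\le\zeta\sigma\gamma/\Theta\le\zeta$ and $\lambda\sigma^2u^2/v^2\le\zeta$, so (10) holds again. Every step of Algorithm 1 therefore satisfies (11).

It remains to show that steps with little gain cannot persist. We first show that the gradient is nearly linear over such a step. Rescaling a cell causes far less error than a general displacement of the same size, so we separate the two.

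**Lemma 4.** *Let $W_k'=(1+\xi_k)W_k+Z_k$ with real $\xi_k$, and suppose that $\tau=\max_k|\xi_k|+\|Z\|/\sigma\le1/2$. With primes denoting quantities at $W'$,*

$$\|\mathcal B'-\mathcal B\|\le C\tau\rho,\qquad\|G'-\mathcal BW'\|\le C\tau(\|Y\|+\|Y'\|).$$

*Proof.* The numbers $\sqrt{T_i}$ and $\sqrt{F_i}$ are the norms of $(\sigma,x_i)$ and $(\sigma,\tilde x_i)$. Each therefore changes by a factor in $[1-\tau,1+\tau]$. Hence $|\Lambda'_{ii}-\Lambda_{ii}|\le C\tau\Lambda'_{ii}$.

Put $s=(1+\xi_{k(i)})x_{ii}$. Then $|x'_{ii}-s|\le\tau\sigma$ and $a_i=(1+O(\tau))\alpha_i|s|^2/(F_i'T_i')$. It follows that

$$|a_i'-a_i|\le C\tau(a_i'+m_i),\qquad m_i=\frac{\alpha_i\sigma(|x_{ii}|+|x'_{ii}|)}{F_i'T_i'}.$$

Since $m_i\le C\rho$, all entries of $\Lambda'-\Lambda$ are $O(\tau\rho)$. This proves the first bound.

Since $\sigma\|\tilde x_i'\|\le F_i'$, we also have $m_i\|\tilde x_i'\|\le C(|y_{ii}|+|y'_{ii}|)$. Together with $a_i'\|\tilde x_i'\|=\|\tilde y_i'\|$, this gives $\|(\Lambda'-\Lambda)\circ X'\|\le C\tau(\|Y\|+\|Y'\|)$. Applying $\mathcal H^*$ proves the second bound. ∎

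Let $\mathcal Q$ be the spectral projector of $\mathcal B$ for the eigenvalues above $-\beta\rho/2$, and let $z=\|\mathcal QV\|$. These are used only in the analysis.

**Lemma 5.** *For sufficiently large $\Theta$, every short or probing step that raises $f$ by less than $\varepsilon^2$ satisfies*

$$V^+=V+\lambda U+O(\lambda u/\Theta),\tag{15}$$

$$U^+=U+\lambda\mathcal BU+O(\rho\lambda u/\Theta),\tag{16}$$

$$(z^+)^2\ge z^2+\lambda^2\|\mathcal QU\|^2-C\lambda uv/\Theta.\tag{17}$$

*Proof.* By (11) and $\lambda\ge\zeta\sigma^2$, we have $\|D\|\le\varepsilon\sqrt\lambda\le C\lambda v/\sigma$. In the decomposition (12), the parameter of Lemma 4 is therefore $\tau\le C\lambda v/\sigma$. Hence

$$\gamma(\tau+\|D\|)\le C\omega v,\qquad\tau\le C\omega\le C/\Theta.$$

Since $\lambda u\le v$ and $\nu_k-1\le2\lambda\gamma\le2\omega$, (12) gives $\mathcal BD=\lambda U+O(\omega v)$. Both $W$ and $W^+$ are admissible, so Lemma 4 and (6) give

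$$G^+=G+\lambda U+O(\omega v+\tau\gamma^+).$$

In particular $\gamma^+\le1+\|G^+\|\le C\gamma+C\tau\gamma^+$. For large $\Theta$ this implies $\gamma^+\le C\gamma$, and thus $G^+=G+\lambda U+O(\omega v)$.

Self-adjointness gives $\langle W_k,U_k\rangle=\langle G_k,V_k\rangle=O(\gamma v)$. Therefore

$$\mu_k^+-\mu_k=\langle D_k,G_k^+\rangle+\langle W_k,G_k^+-G_k\rangle=O(\omega v).$$

Substituting into $V_k^+-V_k=G_k^+-G_k-(\mu_k^+-\mu_k)W_k^+-\mu_kD_k$ and using (14) proves (15). In particular, $\|V^+\|\le Cv$.

Equation (16) follows from $U^+=\mathcal BV^++(\mathcal B^+-\mathcal B)V^+$ and $\|\mathcal B^+-\mathcal B\|\le C\rho\omega$.

For large $\Theta$, Lemma 2 and $\sigma\gamma<1/\Theta$ show that $\mathcal B$ has no eigenvalue in $(-\beta\rho,-\beta\rho/4)$. Also $\|\mathcal B^+-\mathcal B\|\le\beta\rho/8$. By Weyl's inequality, the upper part of the spectrum of either operator lies at least $\beta\rho/2$ above the lower part of the other. The $\sin\theta$ theorem [18] then bounds both $\|\mathcal Q^+(I-\mathcal Q)\|$ and $\|(I-\mathcal Q^+)\mathcal Q\|$ by $\|\mathcal B^+-\mathcal B\|/(\beta\rho/2)$. Thus $\|\mathcal Q^+-\mathcal Q\|\le C\omega$, and (15) gives

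$$z^+\ge p-C\lambda u/\Theta,\qquad p=\|\mathcal Q(V+\lambda U)\|\le2v.$$

Hence $(z^+)^2\ge p^2-C\lambda uv/\Theta$. Finally, Lemma 2 gives

$$p^2\ge z^2-2\lambda\gamma^2v^2/\beta+\lambda^2\|\mathcal QU\|^2,$$

and $\lambda\gamma^2v^2=\sigma\gamma\,\omega v^2\le\lambda uv/\Theta$. This proves (17). ∎

We can now prove the main result.

**Theorem 6.** *Consider problem (1) with channels in general position. For every $\rho\ge1$, every $\varepsilon\in(0,1]$, and every admissible $W^0$, Algorithm 1 increases the WSR at each step and stops at an $\varepsilon$-stationary point after at most*

$$\frac{C}{\varepsilon^2}\,\log(1+\rho)\,\log^2\frac{2\rho}{\varepsilon}\tag{18}$$

*iterations. The constant $C$ is polynomial in $n$, $\kappa$, and $1/\alpha_{\min}$, and depends on nothing else.*

*Proof.* Call a step *productive* if it is long or raises $f$ by at least $\varepsilon^2$. By (11) and $v\ge\varepsilon\gamma$, every productive step gains at least $\zeta\varepsilon^2/(16\Theta^2)$. Since $f$ never decreases, there are at most

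$$16\Theta^2\log(1+\rho)/(\zeta\varepsilon^2)\tag{19}$$

productive steps. We now bound the length of a block of consecutive unproductive steps. Lemma 5 applies to every step in such a block.

*Short steps.* By (16) and the test in line 2, a short step gives $u^+\le(1-b/2)u$ for large $\Theta$. At the start of every step in the block, $\varepsilon\le u\le\rho^{3/2}$. Hence at most $C\log(2\rho/\varepsilon)$ short steps occur in a row.

*Probing steps.* The operator $I+\zeta\sigma^2\mathcal B$ has norm at most $1-\zeta\beta=1-2b$ on the kernel of $\mathcal Q$, and at most $2$ on its range. At a probing step the test in line 2 fails, so

$$(1-b)u<(1-2b)u+2\|\mathcal QU\|.$$

Thus $\|\mathcal QU\|>bu/2$. Since $\lambda u=\zeta v$, (17) yields

$$(z^+)^2\ge z^2+\big(\zeta^2b^2/4-C/\Theta\big)v^2.\tag{20}$$

*Short steps preserve this increase.* Let $v$ be the value at the start of a probing step. Let $u_s,v_s$ be the values at the short steps that follow it, up to the next probing step in the block. By (15), each step changes $V$ by at most $2\lambda u$ for large $\Theta$. So the first short step has $\sigma^2u_1\le v_1\le2v$.

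The geometric decay of $u_s$ then gives $\sum_s\sigma^2u_s\le4v/b$, and consequently $v_s\le6v/b$ for all $s$. By (17), these steps together reduce $z^2$ by at most

$$\frac C\Theta\sum_s\sigma^2u_sv_s\le\frac{Cv^2}{\Theta}.\tag{21}$$

Now fix $\Theta$ so large that all earlier requirements hold and the error terms in (20) and (21) total at most $\zeta^2b^2v^2/8$. A polynomial value suffices. Since $v^2\ge z^2+\varepsilon^2$, the quantity $z^2+\varepsilon^2$ grows by a factor of at least $1+\zeta^2b^2/8$ from one probing step to the next. It always lies in $[\varepsilon^2,2\rho]$, so a block contains at most $C\log(2\rho/\varepsilon)$ probing steps.

A block therefore has at most $C\log^2(2\rho/\varepsilon)$ steps. Combining this with (19) proves (18). ∎

Theorem 6 bounds the depth needed by a network that unfolds (3). The rule reads norms formed from $V$, $\mathcal BV$, and $\mathcal B^2V$, whereas the predictor in [5] reads $A_k$. We do not claim that training that predictor finds these steps.

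## V. COMPARISON WITH OTHER METHODS

### A. Iterative algorithms

Let $n\le N$. A point is *zero-forcing* if $X$ is diagonal with nonzero diagonal entries. The following separation holds on every channel in general position.

**Theorem 7.** *Let $n\le N$, and fix the channels, the weights, and an admissible zero-forcing point $W^0$. There is a constant $C'$, depending on these but not on $\rho$, $\varepsilon$, or $t$, such that the following hold for $\rho\ge C'$ and $\varepsilon\le1/C'$.*

*(a) WMMSE, and MM with any constants $\eta_k^t\ge\lambda_{\max}(A_k^t)$, satisfy $f(W^t)\le f(W^0)+C't/\rho$ for all $t$.*

*(b) The output $W$ of Algorithm 1 satisfies $f(W)\ge f^\star-C'(\varepsilon+1/\rho)$.*

*Proof.* In this proof, constants may also depend on $W^0$. Let $W\in\mathcal C$ satisfy $f(W)\ge f(W^0)\ge\log\rho-C$. Each unweighted rate is at most $\log(2\rho)$, so each is at least $\log\rho-C$. Thus $T_i/F_i\ge c\rho$. Since $\sigma^2\le F_i\le T_i\le n+1$, for large $\rho$ we obtain

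$$a_i=\frac{\alpha_i}{T_i}\Big(\frac{T_i}{F_i}-1\Big)\ge c\rho,\qquad|x_{ii}|^2=F_i\Big(\frac{T_i}{F_i}-1\Big)\ge c.\tag{22}$$

(a) Both methods maximize over $\mathcal C$ a minorant $f(W)+2\langle G,D\rangle-\sum_k\langle D_k,M_kD_k\rangle$ with $M_k\succeq A_k$. Optimality gives $\langle G,D\rangle\ge\sum_k\langle D_k,M_kD_k\rangle$. Each step is therefore monotone, and by (22) it gains at least

$$\sum_k\langle D_k,A_kD_k\rangle\ge c\rho\|\mathcal HD\|^2.$$

Put $\delta_t=f(W^t)-f(W^0)$. The Cauchy–Schwarz inequality gives $\|X^t-X^0\|^2\le Ct\delta_t/\rho$. Since $W^0$ causes no interference, we also have

$$\delta_t\le\sum_i\alpha_i\log\frac{\sigma^2+|x^t_{ii}|^2}{\sigma^2+|x^0_{ii}|^2}\le C\|X^t-X^0\|.$$

Together these give $\delta_t^2\le Ct\delta_t/\rho$, which proves (a).

(b) Suppose in addition that $r(W)\le\varepsilon$, and put $\delta=\varepsilon+\sigma^2$. Lemma 3(a) gives $\|V\|\le8\varepsilon$, so $\|Y\|\le\sqrt\kappa\|G\|=O(1)$. By (22), $x_{ij}=O(\sigma^2)$ for $i\ne j$. Column $g_j$ of $G$ therefore satisfies

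$$\langle w_j,g_j\rangle=\alpha_j|x_{jj}|^2/T_j-\sum_{i\ne j}a_i|x_{ij}|^2=\alpha_j+O(\sigma^2).$$

Let $k=k(j)$, and let $\bar\alpha_k$ be the total weight of cell $k$. Summing over that cell gives $\mu_k=\bar\alpha_k+O(\sigma^2)$. The relation $g_j=\mu_kw_j+O(\varepsilon)$ now shows that $\|w_j\|^2=\alpha_j/\bar\alpha_k+O(\delta)$. It also places $w_j$ within $O(\varepsilon)$ of the range of $H_k^{\mathsf H}$, which contains $g_j$.

Let $e_j$ be the $j$-th unit vector and $H_k^\dagger$ the pseudoinverse. Since $H_kw_j=x_{jj}e_j+O(\sigma^2)$, we get $w_j=x_{jj}H_k^\dagger e_j+O(\delta)$. Finally, $F_j=\sigma^2(1+O(\sigma^2))$, so

$$f(W)=\log\rho+\sum_j\alpha_j\log\frac{\alpha_j}{\bar\alpha_{k(j)}\|H_{k(j)}^\dagger e_j\|^2}+O(\delta).$$

This formula applies both to the output of Algorithm 1 and to a global maximizer, where $r=0$. Subtracting proves (b). ∎

Suppose $W^0$ does not maximize $\sum_j\alpha_j\log|x_{jj}|^2$ among feasible zero-forcing points. Then $f^\star-f(W^0)$ stays above a positive constant as $\rho\to\infty$. Closing half of this gap takes $\Omega(\rho)$ iterations of WMMSE or MM, but only $O(\log^3\rho)$ iterations of Algorithm 1.

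### B. Unfolding algorithms

The last result applies to all step sizes, however they are computed or learned.

**Theorem 8.** *For every sufficiently large $\rho$, there is a single-cell instance with $n=N=2\lceil\log_4\rho\rceil+2$, equal weights, $\kappa=9$, and an admissible $W^0$ with the following property. For any step sizes in (3), an iterate with $r(W^t)\le1/80$ and $f(W^t)\ge f(W^0)$ must have*

$$t\ge\log_4\frac{\rho}{110\,n}-2.$$

*Proof.* Take indices modulo $n$. Let $(Hw)_i=(2w(i)-w(i+1))/3$ and $W^0=I/\sqrt n$. The singular values of $H$ lie in $[1/3,1]$. The update (3) preserves circulant matrices, so all users share the same values $T$ and $F$, and $T\le\sigma^2+1/n$.

We may assume $t<\lceil\log_4\rho\rceil$. By induction, column $0$ of $W^t$ is supported on $[-t,t]$. Column $0$ of $X^t$ is then supported on $[-t-1,t]$, and the sum $\sum_{i=-t-1}^t2^{-i}x_{i0}$ telescopes to zero. Rows and columns of a circulant matrix have equal off-diagonal energy, so the Cauchy–Schwarz inequality gives

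$$T/F\le\sum_{i=-t-1}^t4^{-i}\le4^{t+2}.\tag{23}$$

For $\rho\ge9n$, we have $T\le2/n$, and $T/F\ge3$ at $W^0$. Since $f(W^t)\ge f(W^0)$, also $T/F\ge3$ at $W^t$. At that point set $q=\sigma^2(1/F-1/T)<1$, so that $\rho q=(T/F-1)/T\ge n$. By (5), $\mu_1=q$. Combining (5) with Lemma 3(a) gives

$$\frac{\rho q(1-q)}{n}=\|Y\|^2\le9\|G\|^2\le9(0.1+q)^2.$$

If $q<0.1$, the left side exceeds $0.9$ and the right side is below $0.36$, which is impossible. Hence $q\ge0.1$, and so $1-q\le110n/\rho$. Since $q\le1-F/T$, we get $T/F\ge\rho/(110n)$. Comparing with (23) completes the proof. ∎

On these instances, the constant in Theorem 6 is itself polylogarithmic in $\rho$. At accuracy $1/80$, the best possible depth for a monotone rule thus lies between $\Omega(\log\rho)$ and $(\log\rho)^{O(1)}$.

## VI. CONCLUSION

For multi-cell networks with single-antenna users, equal array sizes, per-BS power budgets, and channels in general position, we have shown that step sizes alone make the MM update reach an approximate stationary point from any admissible start in a number of iterations polylogarithmic in the SNR. From suboptimal zero-forcing starts, this is exponentially faster than WMMSE and than MM with any valid upper-bound constant. The results concern scaling in exact arithmetic. We have not optimized the constants or tested the rule numerically. The best power of the logarithm remains open, as does the case of multi-antenna users, where the interference-free configurations can form curved sets and the proof of Lemma 2 does not apply.
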